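\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Preference Evolution and Competitive Wages\\ under Partner Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how output is divided when preferences evolve and agents choose among partners of unequal productivity. To the model of \citet{WW} we add finitely many observable traits, distributed independently of preferences. A population sustains a division if, in every stable outcome, rare mutants neither disturb the division nor gain from entering. With observable preferences, a sustained division must be efficient, but it may redistribute across traits. With unobservable preferences, it must pay every trait its competitive wage in the transferable-utility assignment game. This holds whatever preferences the population has, and even if no transfer is possible. Both conditions are also sufficient for divisions generated by an extreme assignment and pure play, the second provided that agents can exit a match at zero payoff to both. Given exit, the competitive wage vectors are exactly those that can be sustained once suitable gifts are allowed. In generic markets without gifts, unobservable preferences can resist invasion if and only if it is efficient to match like with like.
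\end{abstract}

\section{Introduction}

The theory of competitive matching predicts that each person earns her marginal contribution \citep{SS,Becker}. The prediction rests on two premises: people maximize their own material payoff, and they can transfer it freely. Yet people also care about fairness and about who their partners are, and such motives are themselves shaped by selection. The indirect evolutionary approach of \citet{GY} lets agents act on arbitrary preferences and lets material success decide which preferences spread. If selfishness is not assumed and preferences are left to evolve, what determines who works with whom, and who gets what?

\citet{WW} bring partner choice into this approach. Their agents form a stable matching and play a correlated equilibrium in each match. They show that a \emph{parochial efficient} type, which values joint payoff but only with its own kind, does at least as well as any rival, whether or not preferences can be observed. All of their agents are materially identical, however. One partner is never more productive than another, so there is no assignment problem and no question of relative pay.

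This paper gives each agent one of finitely many observable traits, such as a skill or a side of the market. Material payoffs depend on both partners' traits and actions. Traits are distributed independently of preferences, so the fitness of a preference type is its average payoff over traits. The benchmark is the assignment game that would arise if joint payoff were transferable. Its primal solutions are the optimal assignments, and its dual solutions are the \emph{competitive} wage vectors. We say that a population \emph{sustains} a vector of payoffs, one for each trait, if rare mutants neither move the incumbents' payoffs away from that vector nor earn more than the incumbents. Both requirements apply to every stable outcome, in the limit as the mutants' share vanishes.

When preferences are observable, selection imposes efficiency. Every sustained vector maximizes total output. Conversely, every efficient \emph{plan} is sustained by some type, where a plan consists of an extreme point of the set of assignments and one action pair for each matched pair of traits (Proposition~\ref{p:complete}). A productive agent may be paid far less than she could get elsewhere, because her sacrifice benefits a partner who carries the same preferences.

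Our main result is that unobservable preferences replace efficiency by competition. Every sustained vector is competitive (Proposition~\ref{p:necessary}). This holds for every finite mix of incumbent preferences, including those that condition on the partner's type. The reason is that a mutant type can divide itself. Those of its members whose traits are underpaid match with each other, and the rest blend in with the incumbents and collect their pay. Only competitive wages make all such divisions unprofitable.

The converse holds if either partner can exit a match, leaving both with the lowest payoff, zero. A plan is then sustained if and only if its payoff vector is competitive (Proposition~\ref{p:sufficient}). The type that sustains it ranks partners' traits in three tiers, enjoys dealing with its own kind on the prescribed terms, and otherwise prefers to exit. The main difficulty is that wages cannot adjust to clear the market. The ranking alone must bring \emph{every} stable matching close to the optimal assignment, whatever the mutants do.

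Two consequences follow. First, given exit, a vector is competitive if and only if it can be sustained when partners have some finite menu of gifts (Proposition~\ref{p:gifts}). This derives competitive wages from preference evolution without assuming that anyone is selfish. Second, a market without gifts can rarely pay competitive wages across traits. For almost all payoffs and trait distributions, either it is efficient to match like with like and a dominant type exists, or every population can be invaded (Proposition~\ref{p:generic}).

Our closest antecedents are \citet{WW} and \citet{DEY}. From the first we take the model of matching and play, the stability notion, an existence theorem, and the idea that parochialism induces sorting. With a single trait, efficient and competitive payoffs coincide, which explains why observability does not affect the sustainable payoff in their setting. Proposition~\ref{p:generic} shows that their existence of a dominant type under incomplete information generically extends just as far as the efficiency of like-with-like matching. Beyond that point no choice of preferences restores it. \citet{DEY} study random matching and find that stable outcomes must be efficient if preferences are observed, and Nash equilibria of the material game if they are not. We obtain the counterpart for matching markets, with competitive equilibrium in the place of Nash equilibrium. We also borrow their use of indifferent mutants and their requirement that a small invasion have a small effect.

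\subsection{Related Literature}

Under random matching, unobservable preferences favor Nash behavior \citep{EY,OV}, and exogenous assortativity favors Kantian concerns \citep{AW,Newton}. Preferences that depend on the partner's type are studied by \citet{HK}. Our seceding mutants descend from the secret handshake of \citet{Robson}. That cross-subsidies invite selective entry, and that the core describes their absence, is an idea from the regulation of monopoly \citep{Faulhaber}.

The theory of biological markets holds that partner choice ties shares to supply and demand \citep{NH}. \citet{AB} and \citet{DBA} obtain equal and proportional sharing in specific models in which behavioral rules evolve. Adaptive dynamics lead to the core of the assignment game in \citet{NP} and \citet{KN}, where agents have fixed, selfish objectives and transferable utility. Here the objects of selection are arbitrary preferences, and the core emerges only if they are unobservable.

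\citet{EG} study matchings that are stable both with and without transfers. \citet{ERS} show that stable matching under aligned preferences can lose up to half of the optimal welfare. This kind of loss is why a concern for joint payoff fails in our model. \citet{BCK} study how to complete preferences so that a given matching is stable. Lemma~\ref{l:rank} below needs a given fractional assignment to be the only stable one, robustly to changes in the population. Its cyclic rankings recall \citet{Tan}, and its counting argument resembles the proof that the same agents are single in all stable matchings \citep{GS}.

\section{Traits, Material Payoffs, and Preference Types}\label{s:model}

\subsection{The Market}

A continuum of agents of mass one is matched in pairs. There is a finite set $X$ of observable \textbf{traits}, and trait $x$ has mass $n_x>0$. Partners choose actions from a finite set $A$. An agent with trait $x$ who plays $a$, and whose partner has trait $y$ and plays $b$, receives the \textbf{material payoff} $\pi_{xy}(a,b)\geq0$. We call $(n,\pi)$ a \textbf{market} and write $\bar\pi$ for its largest payoff. Two-sided markets are covered by letting same-side matches pay zero.

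An \textbf{agreement} is a distribution $\alpha\in\A=\Delta(A^2)$ of privately recommended actions, and $\rho(\alpha)$ is the same agreement seen from the other side. We write $\pi_{xy}(\alpha)$ for the expected payoff. The \textbf{surplus} of two traits is
\[
s_{xy}=\max_{(a,b)\in A^2}\ \pi_{xy}(a,b)+\pi_{yx}(b,a).
\]

For a symmetric $X\times X$ matrix $Z$, let $\partial Z$ be its vector of row sums. For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries, and sums over $x,y$ run over ordered pairs. A nonnegative symmetric $Z$ is a \textbf{partial assignment} if $\partial Z\leq n$, and an \textbf{assignment} if $\partial Z=n$. The entry $Z_{xy}$ is the mass of agents with trait $x$ whose partner has trait $y$. The largest attainable output per capita is
\[
V=\max\Big\{\tfrac12\textstyle\sum_{x,y}M_{xy}s_{xy}: M\text{ is an assignment}\Big\}.
\]

A vector $v\in\mathbb{R}^X$ is \textbf{feasible} if $n_xv_x=\sum_yM_{xy}\pi_{xy}(\alpha_{xy})$ for all $x$, for some assignment $M$ and agreements with $\alpha_{yx}=\rho(\alpha_{xy})$. The feasible vectors form a polytope $F$, since they depend linearly on the masses $M_{xy}\alpha_{xy}[a,b]$. Every $v\in F$ has $n\cdot v\leq V$. It is \textbf{efficient} if equality holds.

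\begin{definition}
A vector $v\in\mathbb{R}^X$ is \textbf{competitive} if $n\cdot v=V$ and $v_x+v_y\geq s_{xy}$ for all $x,y\in X$, including $x=y$.
\end{definition}

Competitive vectors exist by linear programming duality, and they are nonnegative. They are the stable payoffs of the transferable-utility market with surplus $s$ \citep{SS,CGS}. They need not be feasible in our market.

\subsection{Stable Outcomes}

The rest of the model is that of \citet{WW}, with traits added. A \textbf{preference type} $\theta\in\Theta$ has utility $u_\theta(x,a,y,b,t)$, where $(x,a)$ are the agent's own trait and action and $(y,b,t)$ are her partner's trait, action, and type. We assume that $\Theta$ contains the types constructed below, as well as infinitely many \textbf{indifferent} types, whose utility is constant. A \textbf{population} is a distribution $\nu$ on $\Theta$ with finite support. Traits are independent of types, so type $t$ with trait $x$ has mass $\nu[t]n_x$.

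Agents see each other's \textbf{labels}. Each label $\lambda$ in a finite set $\Lambda$ has a trait $x_\lambda$ and a distribution of types $q_\lambda$. Distinct labels differ in at least one of the two. An \textbf{outcome} is a set of labels together with a probability measure $\Phi$ on $\Lambda\times\Lambda\times\A$, which records a random agent's label, her partner's label, and their agreement. The measure is invariant under $(\lambda,\lambda',\alpha)\mapsto(\lambda',\lambda,\rho(\alpha))$, and
\[
\int\one_{\{x_\lambda=x\}}\,q_\lambda[t]\,d\Phi=\nu[t]n_x\quad\text{for all $x$ and $t$.}
\]
A \textbf{position} is a point in the support of $\Phi$. An agent in position $(\lambda,\lambda',\alpha)$ computes expected utility using the belief $q_{\lambda'}$. A strategy maps recommendations to actions, and to \textbf{obey} is to use the identity map.

\begin{definition}\label{d:block}
Take two agents, each described by a position and by a type in the support of her label. The two descriptions may coincide. The agents \textbf{block} with an agreement if the following holds for each of them. Let $t'$ and $\lambda'$ be the other agent's type and label. Suppose that the new partner's type is drawn from $q_{\lambda'}$ conditional on any set of types containing $t'$, that type $t'$ obeys, and that the remaining types use any strategies. Then obeying is optimal, and it gives strictly more utility than her current position.
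\end{definition}

\begin{definition}
An outcome is \textbf{stable} if no two agents block and, in every position, obeying is optimal against an obedient partner for every type in the support of the label.
\end{definition}

Under \textbf{complete information} we admit only outcomes in which each label contains a single type. Under \textbf{incomplete information} we admit all outcomes. We use the following result, which builds on \citet{CL}.

\begin{lemma}[\citealp{WW}, Proposition 7]\label{l:exist}
With a single trait, finitely many types of arbitrary positive masses, and arbitrary utilities, a stable outcome with complete information exists.
\end{lemma}

Treating trait--type pairs as types shows that stable outcomes also exist in our model.

\subsection{Invasion}

Let a mutant type $\tau\notin\supp(\nu)$ enter with share $\varepsilon$, so that the population becomes $(1-\varepsilon)\nu+\varepsilon\delta_\tau$. For a post-entry outcome $\Phi$, let $v_x(\Phi)$ be the average material payoff of the incumbents with trait $x$. The incumbents' fitness is $G_\nu=n\cdot v(\Phi)$. The mutants' fitness $G_\tau$ is their average material payoff.

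\begin{definition}
Fix complete or incomplete information. The \textbf{invasion fitness} against $\nu$ is
\[
I(\nu)=\limsup_{\varepsilon\to0}\ \sup_{\tau,\Phi}\ (G_\tau-G_\nu),
\]
where the supremum is over mutants and stable post-entry outcomes. The population $\nu$ is \textbf{uninvadable} if $I(\nu)\leq0$. It \textbf{sustains} $v$ if it is uninvadable and $\sup_{\tau,\Phi}\|v(\Phi)-v\|\to0$ as $\varepsilon\to0$.
\end{definition}

We identify a type $\theta$ with the population $\delta_\theta$. Following \citet{WW}, we call $\theta$ \textbf{evolutionarily dominant} if $G_\theta\geq G_\tau$ for all mutants, all $\varepsilon\in(0,1)$, and all stable outcomes. It is \textbf{locally dominant} if this holds for all $\varepsilon$ below some positive threshold. Each of these properties implies uninvadability. In all three notions, one stable outcome that favors the mutant counts against the incumbents.

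\section{Efficiency with Complete Information}\label{s:complete}

Once traits differ, the preferences that prevail among identical agents can fail even when types are observable.

\begin{example}\label{e:main}
There are two equally common traits, $h$ and $l$. Each agent either works or exits, and both partners get zero if either exits. If both work, their payoffs are as follows, where rows and columns are traits.
\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$h$}&\multicolumn{1}{c}{$l$}\\\cline{2-3}
$h$&$\ 5,5\ $&$\ 4,4\ $\\\cline{2-3}
$l$&$\ 4,4\ $&$\ 1,1\ $\\\cline{2-3}
\end{tabular}
\end{center}
The optimal assignment pairs $h$ with $l$, and $V=4$. Suppose that agents maximize their own payoff, or their joint payoff with partners of their own type. In either case any two $h$-agents in mixed matches would block. Stable outcomes therefore pair like with like and yield $3$ on average. A mutant type whose members form mixed pairs among themselves earns $4$.
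\end{example}

\subsection{Plans and Rankings}

\begin{definition}
A \textbf{plan} consists of an extreme point $M$ of the set of assignments and a prescribed action pair for each unordered pair of traits with $M_{xy}>0$. If $x=y$, a fair coin allocates the two actions.
\end{definition}

Let $\alpha_{xy}$ be the resulting agreement, let $E_{xy}\subseteq A^2$ be its support, and let $c_{xy}=\pi_{xy}(\alpha_{xy})$. Set $E_{xy}=\emptyset$ if $M_{xy}=0$. The plan's \textbf{payoff vector} is given by $v_x=\sum_yM_{xy}c_{xy}/n_x$. Every market has an efficient plan, because a linear program attains its maximum at an extreme point.

Which preferences lead agents to $M$? It is tempting to let them maximize surplus net of competitive wages, but ties defeat this. Take four traits in a row, with masses $1/6,1/3,1/3,1/6$, where neighbors have surplus $1$ and all other pairs have surplus $0$. A wage of $1/2$ for all is competitive, and the two middle traits attain the highest net surplus with each other. It is therefore stable for them to match only with each other, which wastes a third of the output.

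We use the structure of extreme points instead. Let $H$ be the graph on $X$ with an edge $\{x,y\}$, possibly a loop, whenever $M_{xy}>0$. The map $\partial$ is injective on symmetric matrices that vanish off $H$, since otherwise $M$ could be perturbed in two opposite directions. So a component of $H$ with $k$ traits has at most $k$ edges, and hence at most one cycle, counting a loop as a cycle.

Give each edge an \textbf{owner} as follows. Orient each cycle in either direction, and let each of its edges be owned by its tail. In a component without a cycle, choose a root. Let every remaining edge be owned by the endpoint farther from the cycle or root. Each trait then owns at most one edge. The associated \textbf{ranking} is
\[
R_{xy}=\begin{cases}
2&\text{if $\{x,y\}$ is an edge that $x$ does not own,}\\
1&\text{if $\{x,y\}$ is the edge that $x$ owns,}\\
0&\text{if $M_{xy}=0$.}
\end{cases}
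\]
A nonnegative symmetric matrix $z$ is \textbf{$R$-stable} if there are no traits $x,y,x',y'$ such that $z_{xx'}>0$, $z_{yy'}>0$, $R_{xy}>R_{xx'}$, and $R_{yx}>R_{yy'}$.

\begin{lemma}\label{l:rank}
Let $z$ be $R$-stable. For every nonnegative symmetric $N$ that vanishes off $H$,
\[
\sum_{x,y:\,M_{xy}=0}z_{xy}\ \leq\ \|\partial z-\partial N\|.
\]
Moreover, $\|z-M\|\leq C\|\partial z-n\|$ for a constant $C$ that depends only on $H$.
\end{lemma}

Thus no assignment other than $M$ is $R$-stable, and removing a few agents moves stable matchings only a little.

\subsection{Sustainable Payoffs}

\begin{proposition}\label{p:complete}
Consider any market with complete information.
\begin{itemize}
\item[(i)] Every vector sustained by a population is efficient.
\item[(ii)] The payoff vector of every efficient plan is sustained by an evolutionarily dominant type.
\end{itemize}
\end{proposition}

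Part (i) adapts an argument of \citet{WW}: a mutant type can keep to itself and earn $V$. The type in part (ii) cares first about matching with its own kind, then about the ranking $R$, and last about following the plan. It is a closed society in which only total output matters for fitness. In Example~\ref{e:main} it sustains $(v_h,v_l)=(4,4)$, although any two $h$-agents could earn $5$ each.

\section{Competitive Wages with Incomplete Information}\label{s:incomplete}

\subsection{Selective Entry}

When types are hidden, a society cannot stay closed. For a partial assignment $Z$, define
\[
\Gamma(Z,v)=\tfrac12\sum_{x,y}Z_{xy}(s_{xy}-v_x-v_y),\qquad
\Gamma(v)=\max_Z\Gamma(Z,v),\qquad
\Gamma^*=\min_{v\in F}\Gamma(v).
\]
The number $\Gamma(v)\geq0$ is the most that any group of agents could gain in total by leaving.\footnote{This is the maximal excess of cooperative game theory. A closely related measure for matching markets is the subset instability of \citet{JWWJS}.} It vanishes if and only if $v_x+v_y\geq s_{xy}$ for all $x,y$, and these inequalities imply $n\cdot v\geq V$. Hence a feasible $v$ is competitive if and only if $\Gamma(v)=0$, and $\Gamma^*=0$ if and only if some competitive vector is feasible.

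\begin{proposition}\label{p:necessary}
Consider any market with incomplete information and any population $\nu$.
\begin{itemize}
\item[(i)] If $\nu$ sustains $v$, then $v$ is competitive.
\item[(ii)] $I(\nu)\geq\Gamma^*$. If $\Gamma^*>0$, then at every share $\varepsilon\in(0,1)$ an indifferent mutant has a stable outcome with $G_\tau-G_\nu\geq(\Gamma^*)^2/(4\bar\pi)$.
\end{itemize}
\end{proposition}

In the proof, some mutants secede and match according to $Z$. The others share the incumbents' labels and behave as the incumbents do. Their fitness advantage is exactly $\Gamma(Z,v(\Phi))$. The incumbents may react sharply to the suspicion that outsiders are among them, so $v(\Phi)$ can depend discontinuously on $Z$. Whatever they do must be feasible, however, and the minimax theorem supplies one $Z$ that works against all feasible reactions.

\begin{example}[Example~\ref{e:main} continued]
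The competitive vectors have $v_h+v_l=8$ and $5\leq v_h\leq7$. None is feasible. Against $(4,4)$, mutants with trait $h$ pair up and earn $5$, while those with trait $l$ hide and earn $4$. More generally, take $Z_{hh}=1/3$, $Z_{hl}=Z_{lh}=1/6$, and $Z_{ll}=0$, so that $\Gamma(Z,v)=3-v_h/2-v_l/6$. If a fraction $m$ of agents is in mixed matches, then $v_h\leq5-m$ and $v_l\leq1+3m$, which gives $\Gamma(Z,v)\geq1/3$. Every population therefore faces an invasion fitness of at least $1/3$.
\end{example}

\subsection{Preferences That Sustain Competitive Wages}

A market \textbf{allows exit} if $A$ has at least two actions and one of them, $o$, gives both partners zero whenever either plays it. For an efficient plan in such a market, we may assume that no prescribed pair involves $o$. If one does, then $s_{xy}=0$ for those traits, and any other action pair gives the same payoffs.

\begin{definition}
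Fix a plan that never prescribes $o$, and a ranking $R$ for it. The associated \textbf{fair-dealing} type $\theta$ has utility
\begin{equation}\label{eq:fair}
u_\theta(x,a,y,b,t)=3R_{xy}+2\cdot\one_{\{t=\theta,\ (a,b)\in E_{xy}\}}+\one_{\{a=o\}}.
\end{equation}
\end{definition}

A fair dealer first seeks a partner with a highly ranked trait. She then wants to deal on the prescribed terms with someone of her own type. She would sooner exit than accept other terms, even materially better ones, or deal with a likely outsider.

\begin{proposition}\label{p:sufficient}
Consider a market that allows exit, with incomplete information, and a plan with payoff vector $v$.
\begin{itemize}
\item[(i)] Some population sustains $v$ if and only if $v$ is competitive. In that case a fair-dealing type sustains it.
\item[(ii)] Suppose that $v$ is competitive, that $c_{xy}=v_x>0$ whenever $M_{xy}>0$, and that $v_x+v_y>s_{xy}$ whenever $M_{xy}=0$. Then this type is also locally dominant.
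\end{itemize}
\end{proposition}

Mutants who secede cannot average more than their wages, because the wages are competitive. Mutants who deal with incumbents get the prescribed terms or nothing. If the plan pays one trait more in some matches than in others, the ranking steers the better-paid matches to the labels with fewer mutants. Meanwhile Lemma~\ref{l:rank} keeps the incumbents close to the optimal assignment. Under the conditions of part (ii), any harm that mutants do to the incumbents is at most a fixed multiple of their own total loss. Since mutants are few, they lose more per head.

\begin{remark}
Definition~\ref{d:block} describes cautious agents. The proof of Proposition~\ref{p:necessary} uses only one of its scenarios, in which all types in a label take part and obey. Propositions~\ref{p:necessary} and~\ref{p:sufficient} therefore hold for every notion of blocking that admits the blocks of Definition~\ref{d:block} and requires obedience and strict gains in that scenario.
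\end{remark}

\section{Markets with and without Gifts}\label{s:gifts}

Proposition~\ref{p:necessary} makes the survival of any population depend on whether competitive wages can be paid. Suppose first that partners can share. For a finite set $T\subset\mathbb{R}_+$ containing $0$, the \textbf{gift extension} of a market has action set $A\times T$. An agent who chooses $(a,d)$ plays $a$ and hands $\min\{d,\pi_{xy}(a,b)\}$ to her partner. A gift is an ordinary action, and nothing enforces it.

\begin{proposition}\label{p:gifts}
In a market that allows exit, a vector is competitive if and only if it is sustained with incomplete information by some population in some gift extension.
\end{proposition}

In Example~\ref{e:main}, let each $l$-agent give $2$ to her $h$-partner. The resulting vector $(6,2)$ meets the conditions of Proposition~\ref{p:sufficient}(ii). Adding this one gift turns a market in which every population can be invaded into one with a locally dominant type.

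Gifts create ties in joint payoff, which a generic market lacks. There the question is whether different traits need to meet at all. Matching like with like is optimal if and only if
\begin{equation}\label{eq:like}
2s_{xy}\leq s_{xx}+s_{yy}\quad\text{for all }x,y\in X.
\end{equation}

\begin{proposition}\label{p:generic}
Fix $X$ and $A$, and let information be incomplete.
\begin{itemize}
\item[(i)] If \eqref{eq:like} holds, an evolutionarily dominant type exists.
\item[(ii)] For Lebesgue-almost every market $(n,\pi)$ that violates \eqref{eq:like}, no population is uninvadable. The same is true within the set of markets with a given exit action.
\end{itemize}
\end{proposition}

Part (i) applies the argument of \citet[Proposition 6]{WW} to each trait separately. For part (ii), competitive wages are generically unique and depend only on joint payoffs. What each trait receives depends on how those joint payoffs happen to be split, and the two agree only by coincidence.

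\section{Concluding Remarks}

With observable preferences, selection under partner choice requires maximal output and tolerates redistribution within a type. With unobservable preferences, it requires competitive pay. The agents who sustain that pay need not pursue it. Fair dealers follow a norm and prefer their own kind, and the threat of invasion ties the norm to the scarcity of each trait. This suggests that sharing norms should track marginal contributions more closely in groups whose members are harder to screen.

Three questions remain open. Our sufficiency results concern plans, and we do not determine which other feasible vectors, such as those requiring lotteries between different traits, can be sustained in a fixed market. Under incomplete information our general construction uses exit, and we do not know the weakest sanction that would do. Finally, our criterion is static and credits the mutant with its best stable outcome. A model of how labels form would say how often that outcome occurs.

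\appendix

\section{Omitted Proofs}

\subsection{Proofs for Section \ref{s:complete}: Complete Information}

\subsubsection{Proof of Lemma \ref{l:rank}}

Let $D=z-N$, and let $\omega$ be the sum of the entries of $z$ off $H$. Let $S$ be the set of traits $x$ with two properties: $z_{xy}=0$ whenever $R_{xy}=0$, and $D_{xy}\leq0$ whenever $R_{xy}=1$. We make three observations.

First, if $\{x,y\}$ is not an edge and $z_{xy}>0$, then neither endpoint is in $S$.

Second, if $\{x,y\}$ is an edge and $D_{xy}>0$, then its owner is not in $S$.

Third, if $\{x,y\}$ is an edge and $D_{xy}<0$, then some endpoint is in $S$. Indeed, let $x$ be the owner and suppose that $x\notin S$. Since $x$ owns no other edge, there is $x'$ with $z_{xx'}>0$ and $R_{xx'}=0<R_{xy}$. By $R$-stability, $z_{yy'}=0$ whenever $R_{yy'}<R_{yx}$. This rules out $y=x$, so $R_{yx}=2$. Thus $z_{yy'}=0$ whenever $R_{yy'}\leq1$, and $y\in S$ because $N\geq0$.

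Put $\sigma_x=-1$ for $x\in S$ and $\sigma_x=1$ otherwise. Since $D$ is symmetric,
\[
\|\partial D\|\ \geq\ \sum_x\sigma_x(\partial D)_x=\sum_{x,y}D_{xy}\,\frac{\sigma_x+\sigma_y}{2}.
\]
The terms off $H$ sum to $\omega$ by the first observation. The terms on $H$ are nonnegative by the other two. This proves the first inequality.

Now take $N=M$, and let $z^H$ agree with $z$ on $H$ and vanish elsewhere. Then $\|\partial(z^H-M)\|\leq\|\partial z-n\|+\omega\leq2\|\partial z-n\|$. Because $\partial$ is injective on symmetric matrices that vanish off $H$, the norm $\|z^H-M\|$ is at most a constant times $\|\partial z-n\|$. Adding $\omega$ gives the second inequality.\qed

\subsubsection{Proof of Proposition \ref{p:complete}}

(i) Suppose that $\nu$ sustains $v$. Take a stable complete-information outcome of $\nu$, and let $v^0\in F$ be its vector of average payoffs. Scale it by $1-\varepsilon$. Add indifferent mutants who match among themselves according to an optimal assignment and attain the surplus in every match. Indifferent agents are willing to obey and never gain strictly, so the new outcome is stable. In it $v(\Phi)=v^0$ and $G_\tau=V$, for every $\varepsilon$. Hence $v=v^0$ and $n\cdot v\geq V$.

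(ii) Fix an efficient plan with payoff vector $v$ and a ranking $R$. Define $\theta$ by
\[
u_\theta(x,a,y,b,t)=\one_{\{t=\theta\}}\big(1+2R_{xy}+\one_{\{(a,b)\in E_{xy}\}}\big).
\]
Two $\theta$-agents with traits $x,y$ are willing to obey $\alpha_{xy}$ if $M_{xy}>0$, and any agreement if $M_{xy}=0$. Consider any mutant, any $\varepsilon$, and any stable outcome.

A $\theta$-agent matched with a mutant has utility $0$, and two agents in that position would block. So the $\theta$-agents match among themselves, according to $(1-\varepsilon)z$ for some assignment $z$. This $z$ is $R$-stable. Otherwise the two agents concerned would block with $\alpha_{xy}$, since one step in rank outweighs the last term of the utility. Lemma~\ref{l:rank} gives $z=M$.

If two matched $\theta$-agents had an agreement with $\alpha[E_{xy}]<1$, they would block with $\alpha_{xy}$. Their average payoff in $(x,y)$-matches is therefore $c_{xy}$, where for $x=y$ we use the symmetry of $\Phi$. Hence $v(\Phi)=v$ and $G_\theta=V$. The average payoff of the whole population is at most $V$, so $G_\tau\leq V$.\qed

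\subsection{Proofs for Section \ref{s:incomplete}: Incomplete Information}

For a post-entry outcome $\Phi$, let $\bar v_x(\Phi)$ be the average payoff of all agents with trait $x$, mutants included. Averaging the agreements for each pair of traits shows that $\bar v(\Phi)\in F$. Mutants make up a fraction $\varepsilon$ of every trait, so
\begin{equation}\label{eq:close}
|\bar v_x(\Phi)-v_x(\Phi)|\leq\varepsilon\bar\pi\quad\text{for all }x.
\end{equation}

\subsubsection{Proof of Proposition \ref{p:necessary}}

\begin{lemma}\label{l:hide}
Let $\tau\notin\supp(\nu)$ be indifferent, let $\varepsilon\in(0,1)$, and let $Z$ be a partial assignment. There is a stable post-entry outcome $\Phi$ with $G_\tau-G_\nu=\Gamma(Z,v(\Phi))$. In it, a fraction $1-(\partial Z)_x/n_x$ of the mutants with trait $x$ earn $v_x(\Phi)$ on average.
\end{lemma}

\begin{proof}
Put $h=n-\partial Z$ and
\[
r_x=\frac{\varepsilon h_x}{(1-\varepsilon)n_x+\varepsilon h_x}<1.
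\]
For each $x\in X$ and $t\in\supp(\nu)$, create a label $(x,t)$ with trait $x$, mass $\nu[t]\big((1-\varepsilon)n_x+\varepsilon h_x\big)$, and type distribution $(1-r_x)\delta_t+r_x\delta_\tau$. These labels contain all incumbents and, for each $x$, a mass $\varepsilon h_x$ of mutants with trait $x$. Give the remaining mutants labels that reveal their type. Match them according to $\varepsilon Z$, with agreements that attain the surplus.

Regard the labels $(x,t)$ as the types of an auxiliary complete-information economy. In it, the utility of $(x,t)$ from the action pair $(a,b)$ with a partner $(y,t')$ is
\[
(1-r_y)\,u_t(x,a,y,b,t')+r_y\,u_t(x,a,y,b,\tau).
\]
After normalizing the masses, Lemma~\ref{l:exist} gives a stable outcome of this economy. Use it to match the labels $(x,t)$ and to choose their agreements. This defines $\Phi$.

Incumbents are willing to obey because their expected utilities are the auxiliary ones. Mutants are willing to obey and never block. Suppose that two incumbents block. Apply Definition~\ref{d:block} to the scenario in which all types in both labels take part and obey. The agreement is then a correlated equilibrium of the auxiliary economy that both agents strictly prefer to their positions, a contradiction. So $\Phi$ is stable.

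The hidden mutants with trait $x$ are spread over the labels $(x,t)$ in the same proportions $\nu[t]$ as the incumbents. They therefore earn $v_x(\Phi)$ on average, and
\[
G_\tau-G_\nu=\tfrac12\sum_{x,y}Z_{xy}s_{xy}+h\cdot v(\Phi)-n\cdot v(\Phi)=\Gamma(Z,v(\Phi)).\qedhere
\]
\end{proof}

(i) Suppose that $\nu$ sustains $v$. By \eqref{eq:close} and the closedness of $F$, we have $v\in F$. For any $Z$, letting $\varepsilon\to0$ in Lemma~\ref{l:hide} gives $\Gamma(Z,v)\leq I(\nu)\leq0$. Thus $\Gamma(v)=0$, and $v$ is competitive.

(ii) The function $\Gamma(Z,v)$ is affine in each argument, and both arguments range over polytopes. By the minimax theorem there is a partial assignment $Z^*$ with $\Gamma(Z^*,v)\geq\Gamma^*$ for all $v\in F$. Apply Lemma~\ref{l:hide} to $kZ^*$, where $k\in(0,1]$. At most a fraction $k$ of the mutants of each trait secede, so the bound in \eqref{eq:close} improves to $\varepsilon k\bar\pi$. Since $\|\partial Z^*\|\leq1$ and $\bar v(\Phi)\in F$,
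\[
G_\tau-G_\nu=k\,\Gamma(Z^*,v(\Phi))\geq k(\Gamma^*-\varepsilon k\bar\pi).
\]
Taking $k=1$ and $\varepsilon\to0$ gives $I(\nu)\geq\Gamma^*$. If $\Gamma^*>0$, take $k=\Gamma^*/(2\bar\pi)$, which is admissible because $\Gamma^*\leq\bar\pi$. This gives the second claim.\qed

\subsubsection{Proof of Proposition \ref{p:sufficient}}

Necessity in part (i) follows from Proposition~\ref{p:necessary}. From now on, let the plan have a competitive payoff vector $v$. We have
\[
\sum_{x,y}M_{xy}(c_{xy}+c_{yx})=2\,n\cdot v=\sum_{x,y}M_{xy}(v_x+v_y),
\]
while $c_{xy}+c_{yx}\leq s_{xy}\leq v_x+v_y$. Therefore
\begin{equation}\label{eq:tight}
c_{xy}+c_{yx}=s_{xy}=v_x+v_y\quad\text{whenever }M_{xy}>0.
\end{equation}
As noted in the text, we may assume that the plan never prescribes $o$. We first choose the ranking.

\begin{lemma}\label{l:flow}
The cycles of $H$ can be oriented so that the following holds. For each $x$ there is at most one $y$ with $M_{xy}>0$ and $c_{xy}>v_x$. If there is one, then $R_{xy}=2$, and there is a trait $w\neq x$ with $R_{xw}=1$ and
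\[
M_{xy}(c_{xy}-v_x)=M_{xw}(v_x-c_{xw}).
\]
\end{lemma}

\begin{proof}
Let $f_{xy}=M_{xy}(c_{xy}-v_x)$ on $H$, and $f_{xy}=0$ elsewhere. This matrix is antisymmetric by \eqref{eq:tight}, and its rows sum to zero by the definition of $v$. It vanishes on loops. It also vanishes on any edge whose removal disconnects a component, as one sees by summing the rows on one side. Every other edge lies on the unique cycle $x_1,\dots,x_k$ of its component, with $k\geq3$. Along this cycle the zero row sums make $f_{x_ix_{i+1}}$ constant. Orient the cycle so that the constant is nonpositive. Then $f_{xy}>0$ is possible only for $x=x_i$ and $y=x_{i-1}$, and $w=x_{i+1}$ has the stated properties.
\end{proof}

Let $\theta$ be the fair-dealing type for this ranking. Fix a mutant $\tau$, a share $\varepsilon$, and a stable outcome $\Phi$. For a position $(\lambda,\lambda',\alpha)$, write $x,y$ for the two traits and $q,q'$ for the shares of type $\theta$ in the two labels. Put $r=1-q$, $r'=1-q'$, and $\kappa=\alpha[E_{xy}]$. Call the position
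\begin{itemize}
\item \emph{inside} if $q,q'>0$;
\item \emph{balanced} if $\lambda=\lambda'$ or $q=q'=0$;
\item \emph{trading} if it is inside, $x\neq y$, and $M_{xy}>0$;
\item \emph{regular} if $q,q'>1/2$ and $M_{xy}>0$.
\end{itemize}
Each class is invariant under exchanging the two sides, and no position is both balanced and trading. Let $z_{xy}$ be the mass of inside positions with traits $(x,y)$.

\begin{lemma}\label{l:play}
\begin{itemize}
\item[(a)] In a trading position the material payoffs are $\kappa c_{xy}$ and $\kappa c_{yx}$, and $\kappa=0$ unless $q,q'\geq1/2$. In a position that is neither trading nor balanced, both payoffs are zero.
\item[(b)] In a regular position, $\kappa=1$.
\item[(c)] The matrix $z$ is $R$-stable.
\item[(d)] Suppose that a trading position has $\kappa>0$ and $R_{xy}=2$. Then $q\geq q^*$ for the $\theta$-share $q^*$ of every label with trait $x$ that holds a position of rank $1$.
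\end{itemize}
\end{lemma}

\begin{proof}
We record four consequences of \eqref{eq:fair}.

(F1) Apart from the rank term, a $\theta$-agent gets $1$ from exit. From any other action she gets $2q'$ times the conditional probability that the action pair lies in $E_{xy}$. So if $q>0$, the first side is recommended only $o$ or an action prescribed for it. It is recommended only $o$ if $q'<1/2$ or $M_{xy}=0$.

(F2) The current utility of a $\theta$-agent is at most $3R_{xy}+2q'\kappa+(1-\kappa)$. This is at most $3R_{xy}+2$, and it is at most $3R_{xy}+2q'$ if $q'\geq1/2$.

(F3) Suppose that two $\theta$-agents with traits $x,y$ propose $(o,o)$. In every scenario of Definition~\ref{d:block}, obeying gives the first agent $3R_{xy}+1$ and any other action gives $3R_{xy}$. The same holds for the second agent with $R_{yx}$.

(F4) Suppose that $M_{xy}>0$ and that two $\theta$-agents with traits $x,y$, whose labels have shares $q,q'\geq1/2$, propose $\alpha_{xy}$. In every scenario the first agent's partner has type $\theta$ with some probability $k\geq q'$. Apart from the rank term, obeying gives $2k\geq1$, exit gives $1$, and any other action gives at most $2k$. So obeying is optimal and gives at least $3R_{xy}+2q'$. Likewise the second agent obeys and gets at least $3R_{yx}+2q$.

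(a) In a trading position, (F1) applies to both sides and $E_{xy}$ is a singleton. Every realized action pair is therefore either the prescribed one or involves exit, and exit is certain if either share is below $1/2$.

Now take a position that is neither trading nor balanced. If exactly one share is zero, or if $M_{xy}=0$, then some side exits for sure by (F1). In the remaining case $x=y$, $M_{xx}>0$, and $\lambda\neq\lambda'$. The shares then differ, say $q>q'$. If $q'\geq1/2$, two $\theta$-agents in this position block: they have at most $3R_{xx}+2q'$ by (F2), and can secure $3R_{xx}+2q$ with each other by (F4). Hence $q'<1/2$, and the first side exits.

(b) If $\kappa<1$, then (F2) leaves the $\theta$-agents on the two sides with strictly less than $3R_{xy}+2q'$ and $3R_{yx}+2q$, respectively. They block by (F4).

(c) A violation gives two $\theta$-agents who both gain at least one rank by matching with each other. By (F2) and (F3), they block with $(o,o)$.

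(d) By (a), $q,q'\geq1/2$. Suppose that $q^*>q$. Take a $\theta$-agent from the label with share $q^*$, in her position of rank $1$, and a $\theta$-agent on the second side of the trading position. By (F2), they have at most $5$ and $3R_{yx}+2q$. By (F4), the agreement $\alpha_{xy}$ secures them at least $6$ and $3R_{yx}+2q^*$. They block, a contradiction.
\end{proof}

\paragraph{Proof of part (i).}
All $O(\cdot)$ terms below have constants that depend only on the market and the plan.

We begin with the incumbents. Positions that are not inside have mass at most $2\varepsilon$, so $\|\partial z-n\|\leq2\varepsilon$. Lemmas~\ref{l:rank} and~\ref{l:play}(c) give $\|z-M\|=O(\varepsilon)$. Labels with $\theta$-share at most $1/2$ have total mass at most $2\varepsilon$, so the positions involving such a label have mass at most $4\varepsilon$. Hence the regular positions with traits $(x,y)$ have mass $M_{xy}+O(\varepsilon)$, and the positions that are not regular have mass $O(\varepsilon)$. By Lemma~\ref{l:play}(b), and by symmetry when $x=y$, the regular positions with traits $(x,y)$ pay $c_{xy}$ on average. Together with \eqref{eq:close}, this gives
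\begin{equation}\label{eq:incumbent}
v(\Phi)=v+O(\varepsilon),\qquad G_\theta=V+O(\varepsilon).
\end{equation}

We turn to the mutants. Those with trait $x$ have mass $\varepsilon n_x$, and $n\cdot v=V$. Therefore
\begin{equation}\label{eq:mutant}
\varepsilon(G_\tau-V)=\int r\,\big(\pi_{xy}(\alpha)-v_x\big)\,d\Phi.
\end{equation}
On balanced positions $r=r'$. By symmetry, their contribution equals the integral of $\frac r2\big(\pi_{xy}(\alpha)+\pi_{yx}(\rho(\alpha))-v_x-v_y\big)$ over them, which is nonpositive because $v$ is competitive. Elsewhere, by Lemma~\ref{l:play}(a) and $v\geq0$, the integrand can be positive only in trading positions with $\kappa>0$ and $c_{xy}>v_x$.

Fix a trait $x$ with $c_{xy}>v_x$ on some edge. Take $y$ and $w$ from Lemma~\ref{l:flow}, and put $f=M_{xy}(c_{xy}-v_x)$. For small $\varepsilon$, the regular positions with traits $(x,w)$ have mass at least $M_{xw}/2$. Let $r^*$ be the smallest value of $r$ among them. The mutants have total mass $\varepsilon$, so $r^*\leq2\varepsilon/M_{xw}$. These positions pay $c_{xw}<v_x$, and they contribute at most $-r^*(f-O(\varepsilon))$ to \eqref{eq:mutant}.

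By Lemma~\ref{l:play}(d), every trading position with traits $(x,y)$ and $\kappa>0$ has $r\leq r^*$. These positions have mass at most $z_{xy}$, so they contribute at most $r^*(f+O(\varepsilon))$. The two contributions sum to at most $r^*O(\varepsilon)=O(\varepsilon^2)$.

The sets of positions used for different $x$ are disjoint. Summing over $x$ gives $G_\tau\leq V+O(\varepsilon)$. With \eqref{eq:incumbent}, this shows that $\theta$ sustains $v$.

\paragraph{Proof of part (ii).}
Abbreviate the two payoffs in a position by $\pi$ and $\pi'$. Define
\[
\ell=\tfrac12\big[(v_x-\pi)+(v_y-\pi')\big]\geq0,\qquad
\ell_\tau=\tfrac12\big[r(v_x-\pi)+r'(v_y-\pi')\big].
\]
Let $\bar G=(1-\varepsilon)G_\theta+\varepsilon G_\tau$. By the symmetry of $\Phi$,
\[
L:=\int\ell\,d\Phi=V-\bar G,\qquad L_\tau:=\int\ell_\tau\,d\Phi=\varepsilon(V-G_\tau).
\]
We show that $L\leq KL_\tau$ for small $\varepsilon$, with $K$ independent of $\tau$, $\varepsilon$, and $\Phi$.

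Let $v_{\min}>0$ and $v_{\max}$ be the smallest and largest entries of $v$, and put $\eta=v_{\min}/(2v_{\max})$. In a balanced position, $\ell_\tau=r\ell$ and $r=r'$. In any other position, Lemma~\ref{l:play}(a) gives $(\pi,\pi')=k(v_x,v_y)$ for some $k\in[0,1]$. Then $\ell\leq(1-k)v_{\max}$ and $\ell_\tau\geq(1-k)\max\{r,r'\}v_{\min}/2$. In all cases,
\begin{equation}\label{eq:share}
\ell_\tau\geq\eta\max\{r,r'\}\,\ell\geq0.
\end{equation}
In a regular position $\ell=0$, by Lemma~\ref{l:play}(b) and \eqref{eq:tight}. Any other position with $\max\{r,r'\}<1/2$ is inside and has $M_{xy}=0$. Writing $\omega$ for the sum of the entries of $z$ off $H$, we obtain
\begin{equation}\label{eq:total}
L\leq\frac2\eta L_\tau+v_{\max}\,\omega.
\end{equation}

It remains to bound $\omega$. For $M_{xy}>0$, let $Y_{xy}$ be the mass of positions with traits $(x,y)$ and $q=q'=0$. Set $Y_{xy}=0$ otherwise. Since $\|Y\|\leq\varepsilon$, the matrix $N=M-Y$ is nonnegative for small $\varepsilon$. Let $B$ be the set of positions that are neither inside nor counted in $Y$. Then $\|\partial N-\partial z\|=\Phi(B)$, and Lemma~\ref{l:rank} gives $\omega\leq\Phi(B)$.

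Every position in $B$ has $\max\{r,r'\}=1$. If exactly one of its $\theta$-shares is zero, both payoffs are zero and $\ell\geq v_{\min}$. If both shares are zero, then $M_{xy}=0$ and $\ell\geq(v_x+v_y-s_{xy})/2>0$. So $\ell\geq\delta$ on $B$, for some $\delta>0$ that depends only on the market and the plan. By \eqref{eq:share}, $\omega\leq\Phi(B)\leq L_\tau/(\eta\delta)$. Substituting in \eqref{eq:total} gives $L\leq KL_\tau$.

Since $L_\tau\geq0$, we have $G_\tau\leq V$. For small $\varepsilon\leq1/K$, it follows that
\[
V-\bar G\leq K\varepsilon(V-G_\tau)\leq V-G_\tau.
\]
Thus $G_\tau\leq\bar G$, which is equivalent to $G_\tau\leq G_\theta$.\qed

\subsection{Proofs for Section \ref{s:gifts}: Markets with and without Gifts}

\subsubsection{Proof of Proposition \ref{p:gifts}}

A gift extension has nonnegative payoffs and the exit action $(o,0)$. It has the same surplus as the original market, and hence the same competitive vectors. A vector sustained in it is competitive by Proposition~\ref{p:necessary}.

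Conversely, let $v$ be competitive and let $M$ be an extreme optimal assignment. By complementary slackness, $v_x+v_y=s_{xy}$ whenever $M_{xy}>0$. On each edge, prescribe an action pair that attains the surplus. On a loop, prescribe no gifts, so that $c_{xx}=s_{xx}/2=v_x$. On any other edge, at most one partner earns more than her wage, and we prescribe that she give away the excess. She can do so because her wage is nonnegative. Let $T$ consist of $0$ and these finitely many gifts. The resulting plan has $c_{xy}=v_x$ on every edge, so Proposition~\ref{p:sufficient}(i) applies.\qed

\subsubsection{Proof of Proposition \ref{p:generic}}

(i) Under \eqref{eq:like}, $V=\sum_xn_xs_{xx}/2$. Define $\theta$ by
\[
u_\theta(x,a,y,b,t)=\one_{\{t=\theta,\ y=x\}}\big(1+\pi_{xx}(a,b)+\pi_{xx}(b,a)\big).
\]
Take two $\theta$-agents from a label with trait $x$ and $\theta$-share $q>0$, and an agreement that attains $s_{xx}$. Whatever the mutants do, both agents are willing to obey, and each gets at least $q(1+s_{xx})$. In a stable outcome, every position of this label must therefore give its $\theta$-agents at least that much.

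It follows that the partner's label has trait $x$ and share $q'\geq q$. Applying the same reasoning to the partner's label gives $q'=q$. So the label is matched with itself, and its agreements attain $s_{xx}$. By symmetry its members earn $s_{xx}/2$ on average. Hence $G_\theta=V$. The population average is at most $V$, so $G_\tau\leq G_\theta$.

(ii) By Proposition~\ref{p:necessary}(ii), it suffices to show that the markets that violate \eqref{eq:like} and have a feasible competitive vector form a null set. This set is semialgebraic, hence measurable. By Fubini's theorem, it is enough to show that its section is null for almost every $n$.

Let $e_x$ be the unit vectors of $\mathbb{R}^X$. Almost every $n$ in the simplex lies outside all subspaces spanned by fewer than $|X|$ of the vectors $e_x+e_y$. Fix such an $n$. For every extreme assignment, the vectors $e_x+e_y$ of its edges are linearly independent and their span contains $n$. They therefore form a basis of $\mathbb{R}^X$.

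A \emph{selection} picks one action pair for each unordered pair of traits. In markets with exit, we select only among pairs that do not involve $o$. Some selection always attains the surplus for all pairs of traits. For a fixed selection, the linear map from $\pi$ to the selected joint payoffs is surjective, because different pairs of traits use different coordinates of $\pi$. So two distinct extreme assignments have equal value only on a hyperplane. For $x\neq y$, two distinct action pairs tie for the surplus only on a null set as well.

For almost every $\pi$, then, the optimal assignment $M$ is unique, and so is the surplus-maximizing pair $(a_{xy},a_{yx})$ for each $x\neq y$. There is then exactly one efficient vector $v$, given by
\[
n_xv_x=\tfrac12M_{xx}s_{xx}+\sum_{y\neq x}M_{xy}\,\pi_{xy}(a_{xy},a_{yx}).
\]
There is also exactly one competitive vector $p$, namely the solution of $p_x+p_y=s_{xy}$ on the edges of $M$. A feasible competitive vector exists only if $v=p$.

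If \eqref{eq:like} fails, the diagonal assignment is not optimal, so $M_{xy}>0$ for some $x\neq y$. Hold $M$ and the selection fixed, and read each $s_{xy}$ in the formulas above as the selected joint payoff. Then $v-p$ is a linear function of $\pi$. It is not identically zero: raising $\pi_{xy}(a_{xy},a_{yx})$ and lowering $\pi_{yx}(a_{yx},a_{xy})$ by the same amount changes $v_x$ and leaves $p$ unchanged. So $v=p$ only on a null set. There are finitely many extreme assignments and selections, and the union of these null sets is null.\qed

\end{document}
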